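# On the sample complexity of momentum methods for streaming PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Oja's algorithm is the standard way to estimate the top principal component of a data stream in linear memory. Momentum speeds up eigenvector computation when matrix-vector products are exact. In the streaming setting it has so far been shown to save rounds of computation but not samples, and the usual explanation is that Oja's algorithm is already minimax optimal. We prove that momentum does save samples, by a factor as large as $\sqrt{\lambda_1/\Delta}$ up to logarithms, where $\Delta$ is the eigengap.

Our results are stated for each spectrum separately. With any nonnegative stepsize schedule, Oja's algorithm needs order $\Delta^{-1}\sum_{i\ge2}\lambda_i^2/(\lambda_1-\lambda_i)$ samples before it correlates with the top eigenvector. We give a one-pass method with logarithmically many momentum vectors that lowers this cost to $\Delta^{-1/2}\sum_{i\ge2}\lambda_i^2/(\lambda_1-\lambda_i)^{3/2}$, up to logarithms. Its only other cost is the statistical cost of offline PCA. We also show that no linear momentum scheme improves the exponent $3/2$. Both lower bounds hold for Gaussian data on every spectrum, after a padding that changes these sums by a logarithmic factor. For spectra with a square-root edge in dimension $d$, the sample complexity drops from $d^{5/3}$ to $d^{4/3}$, which is optimal up to logarithms even with unlimited memory.

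## 1 Introduction

Principal component analysis (PCA) is one of the most widely used tools for high dimensional data. In its basic form, we observe independent samples $x\in\mathbb R^d$ with second moment matrix $\Sigma$ and want the top eigenvector $v_1$ of $\Sigma$. The textbook estimator diagonalizes the sample covariance, which takes $d^2$ memory. Oja's algorithm (Oja, 1982) reads each sample once and stores a single vector. A long line of work shows that it nearly attains the minimax rate (Jain et al., 2016; Allen-Zhu and Li, 2017; Li et al., 2018).

When products with $\Sigma$ are exact, the power method is far from optimal. Let $\lambda_1>\lambda_2\ge\dots\ge\lambda_d$ be the eigenvalues and $\Delta=\lambda_1-\lambda_2$. A momentum term cuts the iteration count from about $\lambda_1/\Delta$ to about $\sqrt{\lambda_1/\Delta}$. De Sa et al. (2018) carried this over to streams and obtained the accelerated number of rounds with large minibatches. They found no gain in the number of samples, and related this to the optimality of Oja's algorithm.

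That optimality, however, is a worst case statement. It is witnessed by spectra in which all the lower eigenvalues sit at $\lambda_2$. In most covariance matrices only a few directions compete with $v_1$, and the rest mainly contribute noise. For such spectra the following has remained open:

*"Can momentum reduce the **number of samples** that streaming PCA needs in nearly linear memory, and if so, by how much?"*

To state the answer, put $\Delta_i=\lambda_1-\lambda_i$ for $i\ge2$ and $\Delta_1=\Delta$, and define

$$
B_p=\frac1{\Delta^2}\sum_{i=1}^d\lambda_i^2\Big(\frac{\Delta}{\Delta_i}\Big)^{p},
\qquad
V=\sum_{i=1}^d\frac{\lambda_1\lambda_i}{\Delta_i^2}.
\tag{1}
$$

The quantity $V$ is statistical. For Gaussian data, the squared error of offline PCA on $n$ samples is asymptotically of order $V/n$ (Anderson, 1963).

The quantities $B_p$ decrease in $p$. They measure how long a streaming method runs before it finds $v_1$ at all. We show that Oja's algorithm needs at least order $B_1$ samples, and that the best momentum scheme corresponds to $p=3/2$. The ratio $B_1/B_{3/2}$ can be of order $\sqrt{\lambda_1/\Delta}$, so the full gain of the exact setting can appear in the sample count.

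### 1.1 Contributions

1. Section 3 shows that Oja's algorithm needs $\Omega(B_1)$ samples for *every* predetermined schedule of nonnegative stepsizes and batch sizes (Theorem 1).
2. The same section shows that every linear method with predetermined coefficients needs $\Omega(B_{3/2})$ samples, however many momentum vectors it keeps (Theorem 2). When the eigenvalue multiplicities exceed a constant times the number of minibatches, the coefficients may also depend on the data.
3. Section 4 gives a one-pass algorithm that reaches squared error $\epsilon$ with $\widetilde O(B_{3/2}+V)+O(V/\epsilon)$ samples (Theorem 3). It starts from a random vector and assumes only bounded kurtosis. It uses $\widetilde O(d)$ memory, $O(d)$ time per sample and $\widetilde O(\sqrt{\lambda_1/\Delta})$ rounds. To our knowledge, it is the first method with nearly linear memory whose guarantee can be polynomially smaller than $B_1$.
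4. Section 5 exhibits natural spectra on which this algorithm is statistically optimal up to logarithms, while Oja's algorithm loses a power of $d$.

In short: *momentum saves samples in streaming PCA, and the saving available to linear methods is the step from $B_1$ to $B_{3/2}$.*

## 2 Notation

The samples are independent copies of a vector $x\in\mathbb R^d$ with $\Sigma=\mathbb E[xx^\top]=\sum_i\lambda_iv_iv_i^\top$. We assume $0<\Delta\le\lambda_1/2$. Then the $i=1$ term of each sum in (1) is at most four times the $i=2$ term.

We write $\|w\|_\Sigma^2=w^\top\Sigma w$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. The error of a nonzero vector $w$ is $\sin^2(w,v_1)=1-\langle w,v_1\rangle^2/\|w\|^2$. The data have *kurtosis at most $K$* if

$$
\mathbb E\langle x,w\rangle^4\le K\|w\|_\Sigma^4\quad\text{for all }w .
\tag{2}
$$

Gaussian data have $K=3$. The letters $c,C$ denote positive absolute constants. The notation $\widetilde O$ hides powers of the logarithms of $d$, $\lambda_1/\Delta$ and $1/\epsilon$.

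Algorithm 1 defines the class of methods to which our lower bounds apply.

> **Algorithm 1: A linear method**
>
> **Input:** batch sizes $b_1,\dots,b_R\ge1$ with sum $n$.
>
> 1. Draw $y_0\sim N(0,I)$.
> 2. For $t=1,\dots,R$:
>    - form a query $q_t=\sum_{s<t}c_{ts}\,y_s$;
>    - read $b_t$ fresh samples and set $y_t=\sum_{x}xx^\top q_t$.
>
> **Output:** $q_{R+1}=\sum_{s\le R}c_{R+1,s}\,y_s$.

The real coefficients $c_{ts}$ may depend on $\Sigma$ and on everything observed before $q_t$ is formed. We take all $q_t$ to be nonzero, since a zero query returns nothing. A linear method is *oblivious* if its coefficients are fixed in advance. It is *monotone* if it is oblivious and all $c_{ts}\ge0$.

Oja's algorithm is $q_{t+1}=q_t+\eta_ty_t$ with $q_1=y_0$; its normalization step does not affect directions. It is monotone for every predetermined schedule $\eta_t\ge0$. The minibatch power method is also monotone. So is the unnormalized Oja recursion with an added heavy ball term $\beta_t(q_t-q_{t-1})$, $\beta_t\ge0$. The momentum power method of De Sa et al. (2018), $q_{t+1}=y_t/b_t-\beta q_{t-1}$, is oblivious but not monotone.

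## 3 Suboptimality of Oja's Algorithm

In this section the data are $N(0,\Sigma)$ with $\Sigma$ positive definite. We use two conditions on the spectrum.

- **(P1)** Every eigenvalue other than $\lambda_1$ has multiplicity at least $m$.
- **(P2)** The number $\lambda_1-(2j-1)^2\Delta$ is an eigenvalue for every integer $j\ge1$ with $(2j-1)^2\Delta\le\lambda_1/2$.

The first condition gives concentration. The second stops a method that knows the spectrum from exploiting long intervals with no eigenvalues.

Every spectrum can be padded to satisfy both. Repeat each of $\lambda_2,\dots,\lambda_d$ a total of $m$ times, and add $m$ copies of each number in (P2). This preserves $\lambda_1$ and $\Delta$. Since $\sum_j(2j-1)^{-2}<2$, it multiplies $V$ and each $B_p$ with $p\ge1$ by at most $3m$. For oblivious methods a logarithmic $m$ will suffice.

**Theorem 1.** *Suppose (P1) holds with $m\ge C\log(d\lambda_1/\Delta)$. If a monotone method uses $n\le cB_1$ samples, then with probability at least $9/10$,*

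$$\sin^2(q_t,v_1)>1/2\qquad\text{for all }1\le t\le R+1 .$$

No stepsize schedule therefore brings Oja's algorithm below $B_1$. Negative coefficients can do better, and the next theorem limits how much better.

**Theorem 2.** *Suppose (P1) and (P2) hold. Consider a linear method such that either*

- *(a) the method is oblivious and $m\ge C\log(d\lambda_1/\Delta)$, or*
- *(b) $m\ge C(R+\log d)$.*

*If the method uses $n\le cB_{3/2}$ samples, then with probability at least $9/10$,*

$$\sin^2(q_t,v_1)>1/2\qquad\text{for all }1\le t\le R+1 .$$

Part (a) allows batch size one and arbitrary time-varying momentum. Part (b) allows coefficients computed from the data, as in Lanczos or Rayleigh–Ritz steps. Neither part restricts memory. Both theorems are proved in Appendix A.

## 4 Algorithm

Our method runs the power method on an approximation of $(I-\Sigma/\sigma)^{-1}$, where the shift $\sigma$ is slightly above $\lambda_1$. Algorithm 2 applies this inverse to a vector, using fresh samples and $J$ momentum vectors.

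> **Algorithm 2: $\mathrm{Solve}(\sigma,u,b)$**
>
> **Input:** shift $\sigma$, vector $u$, batch size $b$; global parameters $J,T$.
>
> 1. Set $w_0=0$. For $j=1,\dots,J$, set $p_0^{(j)}=0$ and $a_j=2^{-j}$.
> 2. For $t=0,\dots,T-1$:
>    - read $b$ fresh samples and set $r_t=u-w_t+\frac1{\sigma b}\sum_x x\langle x,w_t\rangle$;
>    - for each $j$, set $p^{(j)}_{t+1}=\big((1-a_j)p^{(j)}_t+r_t\big)/(1+a_j)$;
>    - set $w_{t+1}=w_t+\frac1J\sum_jp^{(j)}_{t+1}$.
>
> **Output:** $\frac1T\sum_{t=1}^Tw_t$.

The intuition for using several momentum vectors is as follows. Along $v_i$, the recursion is an oscillator with stiffness $h_i=1-\lambda_i/\sigma$. Sampling noise excites all these oscillators, and their energy in turn raises the sampling noise. A single momentum vector must use the weak friction $\sqrt{h_1}$ that suits the slowest direction, so noise lingers in the faster ones. In Algorithm 2, each direction has a momentum vector with friction $a_j\approx\sqrt{h_i}$, which drains its noise quickly. This permits a smaller batch.

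Algorithm 3 lowers the shift until it is close to $\lambda_1$, and then refines its estimate with growing batches.

> **Algorithm 3: Accelerated streaming PCA**
>
> **Input:** bound $\Lambda\ge\lambda_1$, gap estimate $\widehat\Delta\in[\Delta/2,\Delta]$, accuracy $\epsilon\in(0,1)$, integers $k,T,b,n_0$.
>
> 1. Set $\sigma=2\Lambda$, $J=\lceil\log_2(128\Lambda/\widehat\Delta)\rceil$ and $L=\lceil\log_4(1/\epsilon)\rceil$.
> 2. Repeat the following phase at most $2J$ times:
>    - draw $u\sim N(0,I)$ and apply $u\leftarrow\mathrm{Solve}(\sigma,u,b)$ a total of $k$ times;
>    - set $\hat s=\sigma\|u\|^{-1/k}$, an estimate of $\sigma-\lambda_1$;
>    - if $\hat s\le\widehat\Delta/8$, go to step 3; otherwise set $\sigma\leftarrow\sigma-\hat s/2$.
> 3. For $l=1,\dots,L$, set $u\leftarrow\mathrm{Solve}\big(\sigma,u,\,b+\lceil2^{l-L}n_0/T\rceil\big)$.
>
> **Output:** $u/\|u\|$.

If step 2 never exits, or if $u=0$ or $\sigma\le0$ occurs, the algorithm returns an arbitrary vector.

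**Theorem 3.** *Let the data satisfy (2), and suppose*

$$
k\ge C\log(dJ),\quad
T\ge CJ\sqrt{\frac{\lambda_1}{\Delta}},\quad
b\ge CK\sqrt{\frac{\Delta}{\lambda_1}}\,\big(JB_{3/2}+kV\big),\quad
n_0\ge\frac{CKV}{\epsilon}.
\tag{3}
$$

*Then the output of Algorithm 3 satisfies $\sin^2(u,v_1)\le\epsilon$ with probability at least $9/10$. If the parameters are within constant factors of the bounds in (3), the number of samples is*

$$
O\Big(K\,(Jk+L)\,\big(J^2B_{3/2}+JkV\big)+\frac{KV}{\epsilon}\Big).
$$

*The algorithm stores $J+O(1)$ vectors, takes $O(d)$ amortized time per sample, and uses at most $(2Jk+L)T$ minibatches.*

The proof is in Appendix B. The bound $\Lambda$ enters only through a logarithm, so $\Lambda=\operatorname{tr}\Sigma$ is good enough. The final term, $KV/\epsilon$, carries no logarithmic factor.

If $\lambda_1$ is known, one can fix $\sigma=\lambda_1+\Delta/6$ and run a single phase before step 3. The same proof applies, and the result is an oblivious linear method. So the term $B_{3/2}$ is both attained and unimprovable within that class, up to logarithms.

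## 5 Examples

Consider the spectra $\lambda_i=1-\frac12\big(\frac{i-1}{d}\big)^a$ for fixed $a\in(0,1)$. Here $\Delta\asymp d^{-a}$ and $B_p\asymp d^{2a}\sum_{i\le d}i^{-ap}$. The value $a=2/3$ corresponds to an eigenvalue density that vanishes like a square root at its upper edge, as the Marchenko–Pastur and semicircle laws do.

Table 1 lists the sample sizes at constant accuracy. The lower bounds refer to the padded spectra, which have the same exponents.

| Quantity | General $a$ | $a=2/3$ |
|---|---|---|
| $\lambda_1\operatorname{tr}\Sigma/\Delta^2$ (matrix Bernstein type bounds) | $d^{1+2a}$ | $d^{7/3}$ |
| $B_1$ (necessary for Oja's algorithm) | $d^{1+a}$ | $d^{5/3}$ |
| $B_{3/2}$ (Algorithm 3; necessary in Theorem 2) | $d^{\max(1+a/2,\,2a)}$ | $d^{4/3}$ |
| $V$ (statistical term) | $d^{\max(1,\,2a)}$ | $d^{4/3}$ |

*Table 1: Sample sizes up to logarithmic factors.*

For $2/3\le a<1$, Algorithm 3 is optimal up to logarithms among *all* estimators. Indeed, exchanging $v_1$ and $v_2$ gives a Gaussian at Kullback–Leibler divergence $\Delta^2/(2\lambda_1\lambda_2)$ from the original. An estimate with error below $1/2$ distinguishes the two, so it requires $\Omega(d^{2a})$ samples. In this range Oja's algorithm loses a factor $d^{1-a}$.

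For $a<2/3$, momentum gains the full factor $d^{a/2}\asymp\sqrt{\lambda_1/\Delta}$. Theorem 2 shows that the remaining distance to $V$ cannot be closed by oblivious linear methods.

## 6 Related Work

**Oja's algorithm and the noisy power method:** Jain et al. (2016) showed that Oja's algorithm matches the matrix Bernstein bound, whose variance parameter is of order $\lambda_1\operatorname{tr}\Sigma$ for Gaussian-like data. Allen-Zhu and Li (2017) and Huang et al. (2021) treat several components. Li et al. (2018) obtained a spectrum-dependent error of order $\frac{\log n}{n\Delta}\sum_{i\ge2}\lambda_1\lambda_i/\Delta_i$; see also Liang (2021). This bound is informative only for $n\gtrsim B_1$, and Theorem 1 shows that the restriction comes from the algorithm. Hardt and Price (2014) and Balcan et al. (2016) analyze the noisy power method. The latter obtain a larger effective gap by storing more vectors, which helps only when few eigenvalues lie near $\lambda_1$.

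**Averaging:** Averaging the iterates improves the asymptotic error of streaming PCA (Tripuraneni et al., 2018; see also Pham et al., 2026). That concerns the term $V/\epsilon$. Our improvement concerns the number of samples needed before any nontrivial accuracy is reached.

**Accelerated eigenvector computation:** De Sa et al. (2018) and Rabbani et al. (2021) use momentum to reduce the number of rounds. The shift-and-invert reduction and the search for the shift in Algorithm 3 follow Garber and Hazan (2015) and Garber et al. (2016). The streaming bounds of the latter scale with the matrix variance divided by $\Delta^2$. Our treatment of the random start uses the Gaussian anti-concentration argument of Jain et al. (2016).

**Momentum under multiplicative noise:** For least squares, Jain et al. (2018) showed that suitably tuned momentum reduces the sample complexity. Kidambi et al. (2018) proved that the heavy ball method need not do so, by showing that noise in the fastest direction caps progress in the slowest. Our lower bounds use a constraint of this kind, inequality (8). Averaging momentum vectors with geometrically spaced damping is the aggregated momentum method of Lucas et al. (2019). Yarotsky (2025) used geometrically spaced memory scales to improve the convergence exponents of stochastic gradient descent on power-law least squares, controlling the noise through the energy of the impulse response. Algorithm 2 and Lemma 9 use both of these ideas.

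## 7 Conclusions and Future Directions

We have shown that momentum lowers the sample complexity of streaming PCA from $B_1$ to $B_{3/2}$, up to logarithms and the statistical term. For oblivious linear methods the exponent $3/2$ cannot be improved.

Our lower bounds apply to padded spectra, and to methods that multiply each sample by one vector. They do not cover all algorithms with $\widetilde O(d)$ memory, and whether $B_{3/2}$ is necessary in that generality is open. Other natural directions are to extend the algorithm to several components, to tune it without knowing $\Delta$, and to reduce the logarithmic factors.

## Appendix A. Lower bounds: Proofs of Theorems 1 and 2

We rescale so that $\lambda_1=1$. Theorem 1 and Theorem 2(a) are treated together as *case (a)*, and Theorem 2(b) is *case (b)*. For an eigenvalue $\lambda$, let $m_\lambda$ be its multiplicity and $\Pi_\lambda$ the projection onto its eigenspace.

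**Splitting an answer into signal and noise.** Let $\hat q_t=q_t/\|q_t\|_\Sigma$, and let $u_t=\Sigma^{1/2}\hat q_t$, a unit vector. Write the samples of batch $t$ as $x=\Sigma^{1/2}\tilde x$, and let $\zeta_t$ be an auxiliary independent $N(0,1)$ variable. Define $\chi_t>0$ and $g_t$ by

$$
\chi_t^2=\sum_{\tilde x}\langle\tilde x,u_t\rangle^2,
\qquad
g_t=\zeta_tu_t+\frac1{\chi_t}\sum_{\tilde x}\langle\tilde x,u_t\rangle\,(I-u_tu_t^\top)\tilde x .
$$

Given everything before batch $t$, the variable $\chi_t^2$ is chi-square with $b_t$ degrees of freedom, and $g_t\sim N(0,I)$ is independent of it. Put $g_0=y_0$. Then $g_0,\dots,g_R,\chi_1,\dots,\chi_R$ are mutually independent, and $\zeta_t=\langle g_t,u_t\rangle$.

Let $\alpha_t=\chi_t\|q_t\|_\Sigma$. Since $\Sigma^{1/2}u_t=\Sigma\hat q_t$, for $1\le t\le R$ we have

$$
y_t=\alpha_t\big(\omega_t\,\Sigma\hat q_t+\Sigma^{1/2}\xi_t\big),
\qquad
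(\omega_t,\xi_t)=
\begin{cases}
(\chi_t,\ g_t-\zeta_tu_t)&\text{in case (a)},\\
(\chi_t-\zeta_t,\ g_t)&\text{in case (b)}.
\end{cases}
\tag{4}
$$

We also set $\alpha_0=1$, $\omega_0=0$ and $\xi_0=y_0$.

**Response polynomials.** Let $\mathbf e_0,\dots,\mathbf e_R$ be the standard basis row vectors. For $z\in\mathbb C$, define $\psi_0(z)=0$ and

$$
\psi_t(z)=\frac1{\|q_t\|_\Sigma}\sum_{s<t}c_{ts}\,\alpha_s\big(z\,\omega_s\psi_s(z)+\mathbf e_s\big),\qquad1\le t\le R+1 .
\tag{5}
$$

The entries $\psi_{t,s}(z)$ are polynomials in $z$ with random coefficients, and they vanish for $s\ge t$. By (4) and induction on $t$, every eigenvalue $\lambda$ satisfies

$$
\Pi_\lambda\hat q_t=\psi_{t,0}(\lambda)\,\Pi_\lambda\xi_0+\sqrt\lambda\sum_{1\le s<t}\psi_{t,s}(\lambda)\,\Pi_\lambda\xi_s .
\tag{6}
$$

Let $N(z)$ be the strictly lower triangular matrix with rows $\omega_t\psi_t(z)$, $0\le t\le R$. Put $F_i=\|N(\lambda_i)\|_F$.

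The proof has three steps:

- A small sample size forces the $F_i$ to be small on average.
- A small $F_i$ limits the growth of $\psi_t$ in the complex plane.
- A polynomial that isolates $v_1$ must grow quickly.

The next three lemmas make these steps precise.

**Lemma 4.** *Under the hypotheses of Theorem 1 or Theorem 2, the following hold together with probability at least $9/10$. For all $1\le t\le R+1$ and all eigenvalues $\lambda<1$,*

$$
\|\Pi_\lambda\hat q_t\|^2\ge\frac{m_\lambda\lambda}{4}\|\psi_t(\lambda)\|^2,
\qquad
\langle v_1,\hat q_t\rangle^2\le\frac m{64}\|\psi_t(1)\|^2,
\qquad
\sum_{s=1}^R\omega_s^2\le200\,n .
\tag{7}
$$

**Lemma 5.** *For every outcome, every $t$, every $i\ge2$ and every $z$ with $|z-1|\le21\Delta_i$,*

$$\|\psi_t(z)\|\le\|\psi_t(1)\|\exp\big(1+243\,\Delta_i^2F_i^2\big).$$

**Lemma 6.** *Let $\psi$ be a vector of real polynomials with $\|\psi(1)\|=1$. Let $D\in[\Delta,1]$ and $\tau_j=(2j-1)^2\Delta$.*

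1. *If all coefficients of $\psi$ are nonnegative and $\|\psi(1-\Delta)\|^2\le1/8$, then*
$$\log\|\psi(1+21D)\|\ge1+\frac{D}{2\Delta}.$$
2. *If $\sum_{j:\tau_j\le1/2}\|\psi(1-\tau_j)\|^2\le1/8$, then*
$$\max_{|z-1|=21D}\log\|\psi(z)\|\ge1+\frac15\sqrt{\frac D\Delta}.$$

### A.1 Proofs

We start with a bound for Gaussian sums whose weights depend on the past. It does not depend on the range of the weights, which matters because the $c_{ts}$ are arbitrary.

**Lemma 7.** *Let $\eta_1,\dots,\eta_r\in\mathbb R^p$ be adapted to a filtration. Suppose that, given the past, $\eta_s$ is centered Gaussian with covariance $C_s\preceq I$. Let $\beta_s$ be predictable real weights, and put $X=\sum_s\beta_s\eta_s$ and $W=\sum_s\beta_s^2$.*

1. *If $\operatorname{tr}C_s\ge p-1$ for all $s$, then $\Pr(\|X\|^2<pW/4)\le2re^{-p/8}$.*
2. *If $p=1$, then $\Pr(X^2>yW)\le2re^{-y/4}$ for all $y>0$.*

*Proof.* Let $X_s$ and $W_s$ be the partial sums. When $W_s>0$, put $Z_s=X_s/\sqrt{W_s}$ and $a=\beta_s^2/W_s\in[0,1]$. Given the past, $Z_s$ is Gaussian with mean $\sqrt{1-a}\,Z_{s-1}$ and covariance $aC_s$. At the first nonzero weight we have $a=1$, and the mean is zero. In both parts we use a potential $\Phi_s$, set to $0$ as long as $W_s=0$.

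For part 1, let $\Phi_s=e^{-\|Z_s\|^2/2}$ and $\nu=2a/(1+a)\in[0,1]$. We have $\det(I+aC_s)\ge(1+a)^{\operatorname{tr}C_s}$ and $\log(1+a)\ge\nu/2$. The Gaussian integral therefore gives

$$
\mathbb E[\Phi_s\mid\text{past}]
\le(1+a)^{-\frac{p-1}2}\exp\Big(-\frac{1-a}{1+a}\cdot\frac{\|Z_{s-1}\|^2}2\Big)
\le\Phi_{s-1}^{1-\nu}\big(e^{-\frac{p-1}4}\big)^{\nu}
\le\Phi_{s-1}+e^{-\frac{p-1}4},
$$

with the convention $0^0=1$. Hence $\mathbb E\Phi_r\le re^{-(p-1)/4}$. The event in question implies $\Phi_r>e^{-p/8}$, and Markov's inequality finishes the proof.

For part 2, let $\Phi_s=e^{Z_s^2/4}$ and $\nu=a/(2-a)\in[0,1]$. Then $(1-a/2)^{-1}=1+\nu\le e^\nu$, so

$$
\mathbb E[\Phi_s\mid\text{past}]
\le(1-a/2)^{-1/2}\exp\Big(\frac{1-a}{1-a/2}\cdot\frac{Z_{s-1}^2}4\Big)
\le\Phi_{s-1}^{1-\nu}\big(e^{1/2}\big)^\nu\le\Phi_{s-1}+2 .
$$

Hence $\mathbb E\Phi_r\le2r$, and we again apply Markov's inequality. ∎

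*Proof of Lemma 4.* In both cases $\mathbb E\sum_s\omega_s^2\le n+R\le2n$. So the third bound in (7) fails with probability at most $1/100$.

*Case (a).* Condition on $\chi_1,\dots,\chi_R$, and use the filtration generated by $g_0,g_1,\dots$. Since $\alpha_s\omega_s=\chi_s^2\|q_s\|_\Sigma$, equation (5) gives

$$
\|q_t\|_\Sigma\,\psi_{t,s}(\lambda)=\alpha_s\,\varphi_{t,s},
\qquad\text{where}\quad
\varphi_t=c_{t0}\mathbf e_0+\sum_{1\le s<t}c_{ts}\big(\lambda\chi_s^2\varphi_s+\mathbf e_s\big).
$$

The vectors $\varphi_t$ are deterministic under the conditioning, and $\alpha_s$ is determined by $g_0,\dots,g_{s-1}$. After multiplication by $\|q_t\|_\Sigma$, the right side of (6) is thus a sum with predictable weights.

Given the past, $\Pi_\lambda\xi_s$ is centered Gaussian on the eigenspace. Its covariance is at most $I$ and has trace at least $m_\lambda-1$. The squared weights sum to at least $\lambda\|q_t\|_\Sigma^2\|\psi_t(\lambda)\|^2$, with equality when $\lambda=1$.

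By Lemma 7 and a union bound, the first two bounds in (7) fail with probability at most

$$2(R+1)^2\big(d\,e^{-m/8}+e^{-m/256}\big).$$

Since $R\le n\le B_1\le d/\Delta^2$, this is below $1/20$ when $C$ is large enough.

*Case (b).* The vectors $\Pi_\lambda\xi_0,\dots,\Pi_\lambda\xi_R$ are the columns of an $m_\lambda\times(R+1)$ standard Gaussian matrix. The smallest singular value of a $p\times r$ standard Gaussian matrix with $p\ge r$ is at least $\sqrt p-\sqrt r-y$, except with probability $e^{-y^2/2}$ (Davidson and Szarek, 2001).

Take $y=\sqrt{m_\lambda}/4$ and use $R+1\le m/16$. The smallest singular value is then at least $\sqrt{m_\lambda}/2$ for every $\lambda<1$, except with probability $de^{-m/32}$. By (6), this gives the first bound in (7) for all coefficients at once.

By (6) and Cauchy–Schwarz, $\langle v_1,\hat q_t\rangle^2\le\|\psi_t(1)\|^2\sum_{s\le R}\langle v_1,\xi_s\rangle^2$. The last sum exceeds $m/64$ with probability at most $64(R+1)/m$. For $C$ large enough, the two failure probabilities total less than $1/20$. ∎

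*Proof of Lemma 5.* We first prove the finite dimensional form of Carleman's resolvent inequality (Carleman, 1921). For a strictly triangular $r\times r$ complex matrix $Y$,

$$\|(I-Y)^{-1}\|^2\le\exp(1+\|Y\|_F^2).$$

Indeed, the singular values $s_1\ge\dots\ge s_r$ of $I-Y$ have product $1$, and their squares sum to $r+\|Y\|_F^2$. Therefore

$$s_r^{-2}=\prod_{j<r}s_j^2\le\exp\Big(\sum_{j<r}(s_j^2-1)\Big)\le\exp(1+\|Y\|_F^2).$$

Now let $A=N(0)$. Equation (5) says that $\psi_t(z)=\psi_t(0)(I+zN(z))$. Stacking the rows gives $N(z)=A(I+zN(z))$. It follows that

$$I+zN(z)=(I-zA)^{-1},\qquad N(z)=A(I-zA)^{-1},\qquad\psi_t(z)=\psi_t(0)(I-zA)^{-1}.$$

From the factorization $I-zA=\big(I-(z-\lambda_i)N(\lambda_i)\big)(I-\lambda_iA)$ we obtain

$$\psi_t(z)=\psi_t(\lambda_i)\big(I-(z-\lambda_i)N(\lambda_i)\big)^{-1}.$$

Since $|z-\lambda_i|\le22\Delta_i$, Carleman's inequality gives

$$\|\psi_t(z)\|\le\|\psi_t(\lambda_i)\|\exp\big(\tfrac12+242\Delta_i^2F_i^2\big).$$

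The same identity at $z=1$ reads $\psi_t(\lambda_i)=\psi_t(1)(I-\Delta_iN(\lambda_i))$. Hence

$$\|\psi_t(\lambda_i)\|\le(1+\Delta_iF_i)\|\psi_t(1)\|\le\exp\big(\tfrac12+\tfrac12\Delta_i^2F_i^2\big)\|\psi_t(1)\|.$$

Multiplying the last two bounds proves the lemma. ∎

*Proof of Lemma 6.* For part 1, the polynomial $Q(x)=\|\psi(x)\|^2$ has nonnegative coefficients, so $y\mapsto\log Q(e^y)$ is convex. Its slope between $y=\log(1-\Delta)$ and $y=0$ is at least $\log8/(2\Delta)\ge1/\Delta$, where we used $\Delta\le1/2$. So $Q(x)\ge x^{1/\Delta}$ for all $x\ge1$. Since $1+21D\ge22^D$ for $D\in[0,1]$, we get

$$\log\|\psi(1+21D)\|\ge\frac{D\log22}{2\Delta}\ge\frac{3D}{2\Delta}\ge1+\frac D{2\Delta}.$$

For part 2, let $M\ge1$ be the number of $j$ with $\tau_j\le\min(D,1/2)$. Then $9M^2\Delta\ge\tau_{M+1}>D/2$, so $M\ge\frac15\sqrt{D/\Delta}$. The residue theorem gives

$$
\frac1{2\pi\mathrm i}\oint_{|w|=21D}\frac{\psi(1-w)\,dw}{w\prod_{j\le M}(1-w/\tau_j)}
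=\psi(1)-\sum_{j\le M}\ell_j\,\psi(1-\tau_j),
\qquad
\ell_j=\prod_{l\le M,\ l\ne j}\Big(1-\frac{\tau_j}{\tau_l}\Big)^{-1}.
$$

Extending the product for $\ell_j$ to all $l\ne j$ can only increase its absolute value. Differentiating $\cos(\pi x/2)=\prod_{l\ge1}\big(1-x^2/(2l-1)^2\big)$ at $x=2j-1$ shows that

$$\prod_{l\ne j}\Big|1-\frac{\tau_j}{\tau_l}\Big|=\frac{\pi(2j-1)}4.$$

Hence $\sum_j\ell_j^2\le\frac{16}{\pi^2}\sum_{j\ge1}(2j-1)^{-2}=2$.

By Cauchy–Schwarz, the right side of the residue formula has norm at least $1-\sqrt{2/8}=1/2$. On the contour, each factor $|1-w/\tau_j|$ is at least $20$. Therefore

$$\max_{|z-1|=21D}\|\psi(z)\|\ge\tfrac12\cdot20^M\ge e^{1+M}.\qquad∎$$

*Proof of Theorems 1 and 2.* Work on the event of Lemma 4. The first bound in (7) gives, for each $t$,

$$1=\|\hat q_t\|_\Sigma^2\ge\frac14\sum_{i\ge2}\lambda_i^2\|\psi_t(\lambda_i)\|^2.$$

Multiply by $\omega_t^2$ and sum over $t\le R$ to get

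$$
\sum_{i\ge2}\lambda_i^2F_i^2\le800\,n .
\tag{8}
$$

Suppose that $\sin^2(q_t,v_1)\le1/2$ for some $t$. Then $\sum_{\lambda<1}\|\Pi_\lambda\hat q_t\|^2\le\langle v_1,\hat q_t\rangle^2$, and the right side is positive. By (7), $\psi_t(1)\neq0$ and

$$\sum_{\lambda\in[1/2,1)}\|\psi_t(\lambda)\|^2\le\frac18\|\psi_t(1)\|^2,$$

where the sum runs over distinct eigenvalues. We apply Lemma 6 to $\psi_t/\|\psi_t(1)\|$ with $D=\Delta_i$, and compare with Lemma 5.

*Theorem 1.* For a monotone method, all of $c_{ts}$, $\alpha_s$ and $\omega_s$ are nonnegative. By (5), $\psi_t$ has nonnegative coefficients. Since $1-\Delta=\lambda_2$ is an eigenvalue in $[1/2,1)$, part 1 of Lemma 6 applies. It gives $F_i^2\ge1/(486\,\Delta\Delta_i)$ for all $i\ge2$. Then (8) implies $n\ge c'B_1$ for an absolute constant $c'>0$.

*Theorem 2.* By (P2), part 2 of Lemma 6 applies. It gives $F_i^2\ge1/(1215\,\Delta^{1/2}\Delta_i^{3/2})$ for all $i\ge2$. Then (8) implies $n\ge c'B_{3/2}$.

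In both cases we used that $B_p$ is at most five times its sum over $i\ge2$. Choosing $c<c'$ gives a contradiction. ∎

## Appendix B. Analysis of Algorithm 3: Proof of Theorem 3

We first study Algorithm 2 in one dimension without noise. We then add the noise, and finally analyze the outer iteration.

### B.1 The scalar recursion

Fix $h\in[4^{-J},1]$. Run the updates of Algorithm 2 on scalars for all $t\ge0$, with residual $r_t=1-hw_t$. Denote the resulting iterates by $f_t(h)$, and put $\phi_t(h)=f_{t+1}(h)-f_t(h)$.

The updates are linear and time invariant. So if the residual is instead $r_t=\gamma_t-hw_t$ for an arbitrary input sequence $\gamma_t$, then

$$w_t=\sum_{s<t}\phi_{t-1-s}(h)\,\gamma_s. \tag{9}$$

**Lemma 8.** *Let $r_t=1-hf_t(h)$. Then*

$$
\sup_tf_t(h)^2\le\frac5{h^2},\qquad
\sum_{t\ge0}r_t^2\le\frac{3J}{h^{1/2}},\qquad
\sum_{t\ge0}\phi_t(h)^2\le\frac{3J}{h^{3/2}} .
$$

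*Proof.* Write $\operatorname{avg}$ for the average over $j$. Put $D_t^j=p_{t+1}^{(j)}-p_t^{(j)}$ and $S_t^j=p_{t+1}^{(j)}+p_t^{(j)}$. With the conventions $r_{-1}=1$ and $\phi_{-1}=0$, the recursion reads

$$
r_t=D_t^j+a_jS_t^j,\qquad r_{t+1}=r_t-h\phi_t,\qquad\phi_t=\operatorname{avg}p_{t+1}^{(j)} .
\tag{10}
$$

*Energy.* Let $E_t=r_tr_{t-1}+h\operatorname{avg}(p_t^{(j)})^2$, so that $E_0=1$. Since $r_{t+1}-r_{t-1}=-h\operatorname{avg}S_t^j$,

$$
E_{t+1}-E_t=-h\,r_t\operatorname{avg}S_t^j+h\operatorname{avg}(D_t^jS_t^j)=-h\operatorname{avg}\big(a_j(S_t^j)^2\big).
$$

By Jensen's inequality and $h\le1$,

$$E_t\ge r_t^2+hr_t\phi_{t-1}+h\phi_{t-1}^2\ge\tfrac34r_t^2.$$

Thus $r_t^2\le4/3$, which gives the first claim. Below, norms and inner products of sequences are taken in $\ell^2$ over $t\ge0$. Summing the energy identity gives

$$\|S^j\|^2\le\frac J{a_jh}\qquad\text{for every }j. \tag{11}$$

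*Square summability.* For $t\ge1$, (10) gives

$$r_t+r_{t-1}=S^j_t-S^j_{t-1}+a_j(S^j_t+S^j_{t-1}),$$

so this sequence is in $\ell^2$. It also gives

$$(r_{t+1}+r_t)+(r_t+r_{t-1})=(4-h)\,r_t+h\operatorname{avg}(a_jS_t^j).$$

Hence $r\in\ell^2$. Consequently $D^j$, $p^{(j)}$ and $\phi$ are in $\ell^2$ as well.

*The two sums.* The sum $\langle D^j,S^j\rangle=\sum_t\big((p^{(j)}_{t+1})^2-(p^{(j)}_t)^2\big)$ telescopes to zero. Therefore

$$\|r\|^2=\|D^j\|^2+a_j^2\|S^j\|^2,\qquad4\|p^{(j)}\|^2=\|D^j\|^2+\|S^j\|^2 .$$

Summation by parts gives

$$\|D^j\|^2=\langle r,D^j\rangle=\sum_tp_{t+1}^{(j)}(r_t-r_{t+1})=h\sum_tp_{t+1}^{(j)}\phi_t .$$

Averaging over $j$ shows that $h\|\phi\|^2=\operatorname{avg}\|D^j\|^2\le\|r\|^2$. For a single $j$ we then get

$$
\|D^j\|^2\le\sqrt h\,\|p^{(j)}\|\,\|r\|\le\frac12\|r\|^2+\frac h2\|p^{(j)}\|^2\le\frac58\|r\|^2+\frac h8\|S^j\|^2 .
$$

Together with (11), this yields

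$$\frac38\|r\|^2\le\Big(a_j^2+\frac h8\Big)\|S^j\|^2\le J\Big(\frac{a_j}h+\frac1{8a_j}\Big).$$

Since $h\in[4^{-J},1]$, some $j$ has $a_j\in[\sqrt h/2,\sqrt h]$. For this $j$ the right side is at most $9J/(8\sqrt h)$, which proves the second claim. The third follows from $h\|\phi\|^2\le\|r\|^2$. ∎

### B.2 One call to Solve

**Lemma 9.** *Let $\lambda_1+\Delta/64\le\sigma\le2\Lambda$, put $h_i=1-\lambda_i/\sigma$, and let $T$ and $b$ satisfy (3). Then $\mathrm{Solve}(\sigma,u,b)=\mathbf Mu$, where the random matrix $\mathbf M$ depends on the samples but not on $u$. Its mean is*

$$\mathbb E\mathbf M=\sum_i\rho_iv_iv_i^\top,\qquad|h_i\rho_i-1|\le\tfrac18.$$

*With $\rho=\max_i\rho_i$ and an absolute constant $C_0$, every fixed $u$ satisfies*

$$\mathbb E\|(\mathbf M-\mathbb E\mathbf M)u\|^2\le\frac{C_0KV}{bT}\,\rho^2\|u\|^2 .$$

*Proof.* Linearity in $u$ is immediate. The assumption on $\sigma$ gives three facts:

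- $\sigma-\lambda_i\ge\Delta_i/64$ for all $i$;
- $1/h_1\le65\lambda_1/\Delta$;
- $1\ge h_i\ge\Delta/(128\Lambda)\ge4^{-J}$, so Lemma 8 applies to every $h_i$.

Let $H=I-\Sigma/\sigma$, and let $\widehat\Sigma_t$ be the empirical second moment matrix of batch $t$. Then

$$r_t=u-Hw_t+\xi_t,\qquad\xi_t=(\widehat\Sigma_t-\Sigma)w_t/\sigma.$$

The $\xi_t$ are martingale differences. We use a subscript $i$ for the coordinate along $v_i$. By (2) and Cauchy–Schwarz, $\mathbb E[\langle x,v_i\rangle^2\langle x,w\rangle^2]\le K\lambda_i\|w\|_\Sigma^2$. With (9), this gives

$$
\mathbb E\xi_{t,i}^2\le\frac{K\lambda_i}{b\sigma^2}\,\mathbb E\|w_t\|_\Sigma^2,
\qquad
w_{t,i}=f_t(h_i)\,u_i+\sum_{s<t}\phi_{t-1-s}(h_i)\,\xi_{s,i}.
\tag{12}
$$

Let $W=\max_{t\le T}\mathbb E\|w_t\|_\Sigma^2$, which is finite by induction on $t$. Martingale differences are orthogonal, so (12) and Lemma 8 give

$$
W\le5\|H^{-1}u\|_\Sigma^2+W\cdot\frac{3KJ}b\sum_i\frac{\lambda_i^2}{\sigma^2h_i^{3/2}} .
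$$

The sum on the right satisfies

$$\sum_i\frac{\lambda_i^2}{\sigma^2h_i^{3/2}}=\sum_i\frac{\lambda_i^2}{\sigma^{1/2}(\sigma-\lambda_i)^{3/2}}\le512\sqrt{\frac\Delta{\lambda_1}}\,B_{3/2}.$$

By (3), the coefficient of $W$ on the right is at most $1/2$. Hence

$$W\le10\|H^{-1}u\|_\Sigma^2\le10\lambda_1\|u\|^2/h_1^2 .$$

Averaging (12) over $t=1,\dots,T$ gives

$$(\mathbf Mu)_i=\rho_iu_i+\frac1T\sum_{s<T}f_{T-s}(h_i)\,\xi_{s,i},\qquad\rho_i=\frac1T\sum_{t=1}^Tf_t(h_i).$$

By Cauchy–Schwarz, Lemma 8 and (3), we have $|h_i\rho_i-1|^2\le3J/(T\sqrt{h_i})\le1/64$. For the variance,

$$
\mathbb E\|(\mathbf M-\mathbb E\mathbf M)u\|^2
\le\sum_i\frac{5}{Th_i^2}\cdot\frac{K\lambda_i}{b\sigma^2}\,W
\le\frac{50K}{bT}\sum_i\frac{\lambda_1\lambda_i}{(\sigma-\lambda_i)^2}\cdot\frac{\|u\|^2}{h_1^2}.
$$

The last sum is at most $64^2V$, and $1/h_1\le8\rho/7$. ∎

### B.3 The outer iteration

In the next two lemmas, $\bar G$ is a symmetric matrix with eigenvalues in $[0,1]$, and $v$ is a unit vector with $\bar Gv=v$. We call $\bar G$ *separated* if its eigenvalues on $v^\perp$ are at most $1/5$. For $u\neq0$, write

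$$\tan(u)=\frac{\|u-\langle u,v\rangle v\|}{|\langle u,v\rangle|}\in[0,\infty].$$

**Lemma 10.** *Let $\bar G$ be separated, and suppose $\|u'-\bar Gu\|\le\theta\|u\|$ with $\theta\le1/10$.*

1. *If $\tan(u)>1$, then $\|u'\|\le\frac56\|u\|$.*
2. *If $\tan(u)\le1$, then $\tan(u')\le\frac14\tan(u)+2\theta\le1$.*

*Proof.* In the first case $\|\bar Gu\|^2\le\frac{13}{25}\|u\|^2$, and $\sqrt{13}/5+1/10\le5/6$. In the second case $\|u\|\le\sqrt2\,|\langle u,v\rangle|$, so

$$\tan(u')\le\frac{\tan(u)/5+\sqrt2\,\theta}{1-\sqrt2\,\theta}\le\frac14\tan(u)+2\theta.\qquad∎$$

**Lemma 11.** *Let $G_1,\dots,G_k$ be independent random matrices with mean $\bar G$, such that $\mathbb E\|(G_l-\bar G)u\|^2\le\Gamma\|u\|^2$ for all $u$. Let $u_0\sim N(0,I)$ be independent of them, and put $u_l=G_lu_{l-1}$. Suppose*

$$0<\delta<1/4,\qquad k\Gamma\le\delta/108,\qquad k\ge C\log(d/\delta).$$

*Then with probability at least $1-4\delta$, both of the following hold:*

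1. *$0.9\le\|u_k\|^{1/k}\le1.1$.*
2. *If $\bar G$ is separated, then $\tan(u_k)\le1$.*

*Proof.* For every $u$ we have $\mathbb E\|G_lu\|^2\le(1+\Gamma)\|u\|^2$. Also $(1+\Gamma)^k\le1+2k\Gamma\le2$.

Let $P=G_k\cdots G_1$. Then $v^\top Pv$ has mean $1$ and variance at most $2k\Gamma$. So $\|P^\top v\|\ge v^\top Pv\ge1/2$, except with probability $8k\Gamma$. Given $P$, the variable $\langle v,u_k\rangle$ is $N(0,\|P^\top v\|^2)$. Hence $\|u_k\|\ge\delta/2$, except with probability $\delta+8k\Gamma$.

Markov's inequality gives three more bounds:

- $\|u_0\|^2\le d/\delta$, except with probability $\delta$;
- $\|u_k\|^2\le2d/\delta$, except with probability $\delta$;
- $\|u_l-\bar Gu_{l-1}\|\le\|u_{l-1}\|/10$ for all $l\le k$, except with probability $100k\Gamma$.

The total failure probability is at most $3\delta+108k\Gamma\le4\delta$. Outside the failure events, $\delta/2\le\|u_k\|\le\sqrt{2d/\delta}$, which implies claim 1.

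For claim 2, suppose $\tan(u_k)>1$. By part 2 of Lemma 10, we must have $\tan(u_l)>1$ for all $l\le k$. Part 1 then gives $\|u_k\|\le(5/6)^k\sqrt{d/\delta}<\delta/2$, a contradiction. ∎

*Proof of Theorem 3.* Put $s=\sigma-\lambda_1$ and $\delta=1/(160J)$.

*One phase.* Condition on the past at the start of a phase, and suppose that $s\ge\Delta/64$ and $\sigma\le2\Lambda$. This is true in the first phase. By Lemma 9, the matrices $\mathbf M/\rho$ of the $k$ calls satisfy the moment conditions of Lemma 11 with $\Gamma=C_0KV/(bT)$. By (3), $bT\ge C^2KJkV$. So $k\Gamma\le\delta/108$ when $C$ is large enough, and the condition on $k$ also holds.

Call the phase *good* if the conclusions of Lemma 11 hold. This has conditional probability at least $1-4\delta$. Lemma 9 gives $\frac78\le\rho s/\sigma\le\frac98$, so in a good phase

$$\tfrac34s\le\hat s\le\tfrac43s .$$

There are two possibilities.

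- The phase does not exit. Then $s\ge\frac34\hat s\ge3\Delta/64$, and the next value of $s$ lies in $[s/3,\,5s/8]$. In particular it is still at least $\Delta/64$.
- The phase exits. Then $s\le\Delta/6$. For $i\ge2$ we get $\rho_i/\rho_1\le\frac97\cdot\frac s{s+\Delta}<\frac15$. So $\mathbb E\mathbf M/\rho$ is separated with $v=v_1$, and $\tan(u)\le1$.

*All phases.* After $j$ good phases without an exit, $\Delta/64\le s\le(5/8)^j\cdot2\Lambda$. This forces $j<2J$. By a union bound, with probability at least $1-8J\delta=19/20$, step 2 exits with

$$\Delta/64\le s\le\Delta/6\qquad\text{and}\qquad\tan(u)\le1.$$

*Refinement.* Condition on such an exit. The batch size in call $l$ of step 3 is at least $b$, so Lemma 9 applies. The mean $\mathbb E\mathbf M$ does not depend on the batch size, so $\mathbb E\mathbf M/\rho$ is still separated. The variance parameter of call $l$ is at most

$$\Gamma_l=C_0KV\,2^{L-l}/n_0.$$

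Put $\theta_l=2^{-l}/10$. By Markov's inequality, the hypothesis of Lemma 10 holds in every call $l$, with $u'=\mathbf Mu/\rho$ and $\theta=\theta_l$, except with probability

$$\sum_{l=1}^L\frac{\Gamma_l}{\theta_l^2}\le\frac{200\,C_0KV\,4^L}{n_0}\le\frac{800\,C_0KV}{\epsilon\,n_0}\le\frac1{20}.$$

Part 2 of Lemma 10 and induction then give $\tan(u)\le2^{-l}$ after call $l$. The output therefore has $\sin^2(u,v_1)\le4^{-L}\le\epsilon$, with overall probability at least $9/10$.

*Cost.* There are at most $2Jk+L$ calls to Solve, each with $T$ minibatches. They read at most

$$2Jk\,bT+L(b+1)T+2n_0$$

samples. For parameters within constant factors of (3), we have $bT=O\big(K(J^2B_{3/2}+JkV)\big)$ and $n_0=O(KV/\epsilon)$. This gives the stated sample count.

Each sample costs $O(d)$ operations and is discarded after use. Each minibatch costs a further $O(Jd)$ operations, and $b\ge J$. The only stored vectors are $u$, $w_t$, $r_t$, the running average and the $J$ momentum vectors. ∎
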